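# Entangled states of many qubits are typically incomparable, even asymptotically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kwan and Michelen proved Nielsen's conjecture that two large random bipartite pure states are unlikely to be exactly convertible by local operations and classical communication (LOCC). This obstruction disappears when many copies are converted with vanishing error, since the conversion rate is then close to 1. We show that with many parties, incomparability survives in this regime.

Let $\psi,\phi$ be independent Haar-random states of $k$ qubits, with one qubit per party. Their entanglement entropies nearly agree across every cut. Nevertheless, there is an absolute constant $c>0$ such that for large $k$, with probability at least $1-\exp(-2^{k/4})$, the following holds for every $N$: no LOCC protocol converts at most $(1+c)N$ copies of either state into $N$ copies of the other with fidelity above $2^{-ckN}$. The same is true when $\phi$ is the complex conjugate of $\psi$. More generally, no state of $(1+c)kN$ qubits is a common resource for $\psi^{\otimes N}$ and $\phi^{\otimes N}$. The main tool is an inverse theorem, which extracts a copy-by-copy conversion from an arbitrary collective one.

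## 1. Introduction

Imagine that $k$ laboratories share an entangled pure state $\psi$, and would prefer to share a different state $\phi$. Each laboratory can operate freely on its own subsystem, and the laboratories can talk to each other, but they cannot exchange quantum systems. The operations available to them are called LOCC; see [6] for a survey.

For $k=2$, Nielsen [18] characterised exact convertibility in terms of majorisation, and conjectured that in high dimension almost all pairs of states are incomparable. Jain, Kwan and Michelen [14] proved this. The phenomenon is a delicate one: the two entanglement spectra are nearly equal, and only their fluctuations prevent majorisation. In information theory one usually converts many copies at once and tolerates a vanishing error. The optimal rate is then the ratio of the entanglement entropies [4], which is close to 1. In this sense, typical bipartite states all carry the same kind of entanglement.

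A remark in [14] anticipates stronger incomparability when there are more parties. It points to work of Gour, Kraus and Wallach [8] and of Sauerwein, Wallach, Gour and Kraus [22], who showed that almost every state of five or more qubits is isolated under exact, deterministic, single-copy LOCC. Those results do not constrain approximate operations on arbitrarily many copies. Our purpose is to show that typical states of many qubits remain incomparable, by a constant factor, under such operations.

**Definition.** All Hilbert spaces are finite-dimensional. A *separable operation* is a channel whose Kraus operators are tensor products over the $k$ parties; every LOCC protocol is of this form. For a state $\omega$ and a pure state $\xi$, let
$$F(\omega\to\xi)=\sup_\Lambda\,\langle\xi|\Lambda(\omega)|\xi\rangle,$$
where $\Lambda$ ranges over separable operations. The *rate* $R(\psi\to\phi)$ is the supremum of all $r$ such that $F(\psi^{\otimes n}\to\phi^{\otimes\lfloor rn\rfloor})\to1$ as $n\to\infty$.

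Upper bounds on $F$ and $R$ apply in particular to LOCC, with any number of rounds. Write $\psi_L$ for the reduced state on a set $L$ of parties, and $H$ for entropy in bits. The standard upper bound on the LOCC rate is $\min_L H(\psi_L)/H(\phi_L)$. For independent Haar-random states of $k$ qubits, this is $1-o(1)$ with high probability as $k\to\infty$ (see [11]). Our main result says that the true rate is bounded away from 1.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$. Let $\psi\in(\mathbb C^2)^{\otimes k}$ be Haar-random, and let $\phi$ be either an independent Haar-random state or the complex conjugate $\bar\psi$. With probability at least $1-\exp(-2^{k/4})$, we have*
$$F(\psi^{\otimes M}\to\phi^{\otimes N})\le 2^{-ckN}\qquad\text{and}\qquad F(\phi^{\otimes M}\to\psi^{\otimes N})\le 2^{-ckN}$$
*for all $N\ge1$ and all $M\le(1+c)N$. In particular, $R(\psi\to\phi)$ and $R(\phi\to\psi)$ are at most $1/(1+c)$.*

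By a union bound, for large $k$ there are at least $\exp(2^{k/5})$ states of $k$ qubits between which every conversion rate is at most $1/(1+c)$.

The asymptotic theory of multipartite entanglement goes back to Bennett, Popescu, Rohrlich, Smolin and Thapliyal [5]. Linden, Popescu, Schumacher and Westmoreland [16] showed that entropies do not determine asymptotic equivalence; see also [1]. Two recent preprints [26, 27] show that no finite set of states reversibly generates all three-qubit pure states. These works ask whether conversions can be made with no loss at all. We ask how large the loss is for a typical pair, and we know of no earlier bound that stays away from 1 as $k$ grows.

*Remark.* Entropies, negativities, relative entropies of entanglement and the other usual measures all take the same value on $\psi$ and $\bar\psi$. By Theorem 1.1, no family of conjugation-invariant measures determines $k$-qubit conversion rates to within a factor $1+o(1)$. Vardhan, Shi, Kim and Zou [25] call a state *chiral* if it is not locally unitarily equivalent to its conjugate. In their language, typical chirality survives the asymptotic limit.

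*Remark.* Our constant $c$ is very small. Distilling EPR pairs [12] and teleporting gives $R(\psi\to\phi)\ge(1-o(1))/(k-1)$, and we do not determine whether the rate tends to zero. We also do not treat a fixed number of parties with growing local dimension; one obstacle is described after Lemma 3.2.

### 1.1. Common resources

Theorem 1.1 is a special case of a kind of uncertainty relation. A resource that is only slightly larger than $\psi^{\otimes N}$ cannot be suitable for making both $\psi^{\otimes N}$ and $\phi^{\otimes N}$.

**Theorem 1.2.** *In the setting of Theorem 1.1, the following holds with probability at least $1-\exp(-2^{k/4})$. For every $N\ge1$, and every (possibly mixed) $k$-party state $\omega$ on a space of total dimension at most $2^{(1+c)kN}$,*
$$F(\omega\to\psi^{\otimes N})+F(\omega\to\phi^{\otimes N})\le1+2^{-ckN}.$$

Here $\omega$ may depend on $\psi$ and $\phi$. To deduce Theorem 1.1, we may assume $M\ge N$, and take $\omega=\psi^{\otimes M}$ or $\omega=\phi^{\otimes M}$. Taking instead $\omega=\psi^{\otimes N}\otimes\omega'$ shows that an arbitrary auxiliary state on $ckN$ qubits does not enable the conversion, and hence neither do $ckN/2$ qubits of quantum communication. The factor $1+c$ cannot be replaced by 2, since $(k-1)N$ EPR pairs suffice to distribute any $N$ states by teleportation.

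### 1.2. Exchange with a fixed state

Two parties can trade any pure state for EPR pairs, and back again, without loss. With many parties, every fixed currency loses a constant fraction in each direction.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$. Fix a non-product pure $k$-party state $\xi$, of any local dimensions, and let $h=\frac1k\sum_iH(\xi_{\{i\}})$. If $\psi\in(\mathbb C^2)^{\otimes k}$ is Haar-random, then with probability at least $1-\exp(-2^{k/5})$,*
$$R(\xi\to\psi)\le\frac h{1+c}\qquad\text{and}\qquad R(\psi\to\xi)\le\frac1{(1+c)h}.$$

Averaging the single-party entropy bounds would give only $(1+o(1))h$ and $1/h$. The theorem applies, for example, to any fixed network of EPR pairs and GHZ states. For single-copy obstructions to extracting EPR pairs from a random tripartite state by local operations, see Li, Mori and Yoshida [15].

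### 1.3. Discussion of proof ideas

An efficient protocol cannot reveal much about its input. In Section 4 we use this to reduce the theorems above to the following statement, in which there is no communication. A *contraction* is an operator of norm at most 1.

**Theorem 1.4.** *There is an absolute constant $c_0>0$ such that, in the setting of Theorem 1.1, the following holds with probability at least $1-\exp(-2^{k/4})$. For all $N\ge1$ and all contractions $A_1,\dots,A_k$ on $(\mathbb C^2)^{\otimes N}$,*
$$\big|\langle\phi^{\otimes N}|A_1\otimes\cdots\otimes A_k|\psi^{\otimes N}\rangle\big|\le2^{-c_0kN}.\tag{1.1}$$

For $N=1$ this is an easy union bound. For large $N$, the operators $A_i$ have far more parameters than the random states do, so a union bound is useless. A common way to handle tensor powers is to use a multiplicative operator norm, as in Montanaro's work on random channels [17]. However, $\psi$ and $\phi$ have essentially the same norms, so a comparison of norms does not distinguish our situation from the case $\phi=\psi$.

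We use such norms for a different purpose: to constrain the *structure* of the $A_i$. Suppose that the overlap is large. We show that for every set $S$ of output copies there is a set $T$ of input copies such that most parties essentially send $T$ to $S$, with little entanglement across the resulting cut. An inverse theorem then shows that many $A_i$ correlate with a permutation of the copies followed by single-qubit operators. Such operators can be analysed one copy at a time, and only there do we use that $\phi$ differs from $\psi$.

The inverse theorem must start from exponentially small correlations. To find the permutation, we adapt an anchoring idea from direct-product testing, due to Impagliazzo, Kabanets and Wigderson [13], and apply the Friedgut–Kalai–Naor theorem [7]. To find the single-qubit operators, we analyse the product test (see Harrow and Montanaro [10]) when its acceptance probability is exponentially small. The division into structured and pseudorandom parts is a standard device from additive combinatorics; see Gowers [9].

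## 2. Proof of the overlap bound

Here we prove Theorem 1.4, apart from an inverse theorem (Section 3) and some random matrix estimates (Section 5). Throughout, $k$ is larger than a suitable absolute constant. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For any vector $v$, we write $v_L$ for the reduction of $|v\rangle\langle v|$ to the systems in $L$.

### 2.1. Quasirandom pairs

Let $p=\lfloor k/3\rfloor$, $q=k-p$ and $m=\lfloor k/6\rfloor$. Fix the sets of parties
$$I=\{1,\dots,q\},\qquad I_0=\{1,\dots,m\},\qquad I_1=I\setminus I_0.$$

Given a tensor $v$ with one factor for each party in a set $L$, divide $L$ into its first $\lceil|L|/2\rceil$ elements and the rest. View $v$ as a matrix accordingly, and let $\|v\|_\flat$ be the operator norm of this matrix. This norm is multiplicative under party-wise tensor products, and
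$$\Big|\Big\langle v,\bigotimes_{i\in L}w^{(i)}\Big\rangle\Big|\le\|v\|_\flat\prod_{i\in L}\|w^{(i)}\|.\tag{2.1}$$
We also apply this to operators, treating each party's matrices as a Hilbert space under the Frobenius inner product. In that case $\|\cdot\|_\flat$ is the norm of the *realignment*.

**Definition 2.1.** A pair of $k$-qubit states $(\psi,\phi)$ is *quasirandom* if the following hold.

- **(Q1)** For each $\xi\in\{\psi,\phi\}$, we can write $2^q\xi_I=\alpha\mathbb 1+W$ with $0\le\alpha\le2$ and $\|W\|_\flat\le k\,2^{(q-p)/2}$.
- **(Q2)** Regard $\phi\otimes\bar\psi$ as an element of $(\mathbb C^4)^{\otimes k}$. For every $K\subseteq I_0$ and every unit vector $w\in(\mathbb C^4)^{\otimes K}$, the partial inner product satisfies $\|\langle w|\phi\otimes\bar\psi\rangle\|_\flat\le k\,2^{-(k+|K|)/2}$.
- **(Q3)** For each $\xi\in\{\psi,\phi\}$ and each set $L$ of at most $k/2$ parties, $\|\xi_L\|\le k\,2^{-|L|}$.

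**Lemma 2.2.** *In the setting of Theorem 1.1, the pair $(\psi,\phi)$ is quasirandom with probability at least $1-\exp(-2^{k/4})$.*

We prove this in Section 5. For the rest of this section, fix a quasirandom pair. We will show that it satisfies (1.1).

### 2.2. Choi vectors and purities

Let $X$ index the $N$ input copies, and let $Y$ index the $N$ output copies. The *Choi vector* of an operator $A$ on $N$ qubits is
$$u=2^{-N/2}\sum_{y,x}A_{yx}|y\rangle|x\rangle,$$
a vector on the qubits $Y\sqcup X$. If $A$ is a contraction then $\|u\|\le1$. In terms of Choi vectors, the inner product in (1.1) is
$$Z=2^{kN/2}\big\langle(\phi\otimes\bar\psi)^{\otimes N},\,u^{(1)}\otimes\cdots\otimes u^{(k)}\big\rangle.$$
Call $(u^{(1)},\dots,u^{(k)})$ *admissible* if every $u^{(i)}$ has norm at most 1, and $u^{(i)}$ is the Choi vector of a contraction for each $i\notin I_0$.

For $S\subseteq Y$ and $T\subseteq X$, define the *purity*
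$$\mathcal P_u(S,T)=\operatorname{tr}\big[(u_{S\cup T})^2\big]=\langle u\otimes u|\,\mathsf W_{S\cup T}\,|u\otimes u\rangle,$$
where $\mathsf W_U$ swaps the two copies of each qubit in $U$. If $\|u\|\le1$ then $0\le\mathcal P_u\le1$. We will use the standard inequality
$$\omega_{AB}\preceq(\dim B)\,\omega_A\otimes\mathbb 1_B\qquad\text{for }\omega_{AB}\succeq0,\tag{2.2}$$
which follows by averaging over conjugation by the Weyl operators on $B$.

**Fact 2.3.** *(a) Adding or removing one qubit of $S\cup T$ changes $\mathcal P_u(S,T)$ by a factor of at most 2.*

*(b) If $u$ is the Choi vector of a contraction, then $\mathcal P_u(S,T)\le2^{-\left||S|-|T|\right|}$.*

*Proof.* For a qubit $B$, orthogonal projection onto operators of the form $M\otimes\mathbb 1_B$ gives $\operatorname{tr}\omega_{AB}^2\ge\frac12\operatorname{tr}\omega_A^2$. Purity is unchanged by passing to the complementary set of qubits, so (a) follows. For (b), we have $u_X\preceq2^{-N}\mathbb 1$, so $u_T\preceq2^{-|T|}\mathbb 1$. Then (2.2) gives $\|u_{S\cup T}\|\le2^{|S|-|T|}$. The roles of $S$ and $T$ are symmetric. ∎

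Write $\mathcal P_i=\mathcal P_{u^{(i)}}$. The next lemma shows that a large overlap forces large purities, with the same set $T$ for different parties.

**Lemma 2.4.** *For every admissible tuple and every $S\subseteq Y$,*
$$|Z|\le k^{2N}\max_{T\subseteq X}\prod_{i\in I}\mathcal P_i(S,T)^{1/16}.$$

*Proof.* Let $A_i$ be the operator with Choi vector $u^{(i)}$, and let $A_I=\bigotimes_{i\in I}A_i$. In the expression for $|Z|^2$, bound $|\phi\rangle\langle\phi|$ by $2^p\phi_I\otimes\mathbb 1$ on each copy in $S$, using (2.2), and by $\mathbb 1$ on the other copies. The parties outside $I$ apply contractions, so
$$|Z|^2\le2^{p|S|}\operatorname{tr}\big[\psi_I^{\otimes X}A_I^\dagger(\phi_I^{\otimes S}\otimes\mathbb 1)A_I\big]
=2^{(p-q)|S|}\operatorname{tr}\Big[\big((2^q\phi_I)^{\otimes S}\otimes(2^q\psi_I^{\mathsf T})^{\otimes X}\big)\bigotimes_{i\in I}u^{(i)}_{S\cup X}\Big].$$

Expand the tensor powers using (Q1). There is one term for each choice of the sets $S'\subseteq S$ and $T\subseteq X$ on which we take the summand $W$. Transposition preserves $\|\cdot\|_\flat$. So, writing $\theta=2^{(q-p)/2}$ and applying (2.1) to each term,
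$$|Z|^2\le(4k)^{2N}\max_{S',T}\ \theta^{|S'|+|T|-2|S|}\,Q^{1/2},\qquad\text{where }Q=\prod_{i\in I}\mathcal P_i(S',T).$$

By Fact 2.3(b) for the parties in $I_1$, we have $Q\le2^{-|I_1|\cdot\left||T|-|S'|\right|}$. Since $(q-p)/2\le\frac38|I_1|$, this gives $\theta^{|T|-|S'|}Q^{1/2}\le Q^{1/8}$. Each term in the maximum is therefore at most
$$2^{-(q-p)|S\setminus S'|}Q^{1/8}\le\prod_{i\in I}\mathcal P_i(S,T)^{1/8},$$
where we used Fact 2.3(a) and $q/8\le q-p$. ∎

### 2.3. Conversions that act copy by copy

Call a vector on $Y\sqcup X$ *matched* if, for some bijection $\pi:Y\to X$, it is a tensor product of two-qubit unit vectors on the pairs $\{y,\pi(y)\}$. We call these pairs its *edges*.

**Lemma 2.5.** *There is an absolute constant $c_1>0$ with the following property. If a tuple is admissible, and $u^{(i)}$ is matched for all $i$ in some set $K\subseteq I_0$ with $|K|\ge m/2$, then $|Z|\le2^{-c_1kN}$.*

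*Proof.* Let $r=|K|\ge k/13$, and let $\pi_i$ be the bijection for party $i$. Among the $\pi_i$, choose $\pi$ to minimise
$$\Delta=\sum_{i\in K}|\{y:\pi_i(y)\ne\pi(y)\}|.$$
There are $rN$ edges in total. Call an edge *aligned* if it has the form $\{y,\pi(y)\}$, so that exactly $\Delta$ edges are not aligned. Call an edge *weak* if one of its two squared Schmidt coefficients is less than $1/4$.

Let $\nu_e\le\sqrt2$ be the sum of the Schmidt coefficients of the edge $e$. For a weak edge, $\nu_e\le(1+\sqrt3)/2<0.97\sqrt2$. Expand each non-aligned edge in its Schmidt decomposition. This expresses $\bigotimes_{i\in K}u^{(i)}$ as a linear combination of vectors $\bigotimes_yw_y$, where $w_y$ is a unit vector on the copies $y$ and $\pi(y)$. The absolute values of the coefficients sum to $\prod_{e\text{ not aligned}}\nu_e$.

Now apply (Q2) to each $w_y$, and apply (2.1) to the parties outside $K$. We obtain
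$$|Z|\le2^{kN/2}\big(k\,2^{-(k+r)/2}\big)^N\prod_{e\text{ not aligned}}\nu_e
=k^N\prod_{e\text{ aligned}}\frac1{\sqrt2}\prod_{e\text{ not aligned}}\frac{\nu_e}{\sqrt2}.$$
If at least $rN/8$ edges are aligned or weak, then $|Z|\le k^N(0.97)^{rN/8}$, which suffices.

Otherwise, $\Delta\ge7rN/8$ and there are fewer than $rN/8$ weak edges. For a uniformly random $S\subseteq Y$, the expectation of $|\pi_i(S)\triangle\pi_j(S)|$ is half the number of points at which $\pi_i$ and $\pi_j$ differ. By the choice of $\pi$, some $S$ therefore satisfies $\sum_{i,j\in K}|\pi_i(S)\triangle\pi_j(S)|\ge r\Delta/2$. For this $S$ and every $T$, the triangle inequality gives
$$\sum_{i\in K}|\pi_i(S)\triangle T|\ge\frac\Delta4\ge\frac{7rN}{32}.$$
The left side counts the edges with exactly one end in $S\cup T$. At least $3rN/32$ of these are not weak, and each such edge contributes a factor of at most $5/8$ to $\prod_{i\in K}\mathcal P_i(S,T)$. Lemma 2.4 now gives $|Z|\le k^{2N}(5/8)^{3rN/512}$, which again suffices. ∎

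### 2.4. An inverse theorem, and completing the argument

The following theorem is proved in Section 3. It involves neither $k$ nor the states $\psi,\phi$.

**Theorem 2.6.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all sufficiently large $N$. Let $u$ be the Choi vector of a contraction, and let $v$ be a vector on $Y\sqcup X$ with $\|v\|\le1$. Suppose that for at least half of the sets $S\subseteq Y$ there is $T\subseteq X$ with*
$$\mathcal P_u(S,T)\ge2^{-\delta N}\qquad\text{and}\qquad\mathcal P_v(S,T)\ge2^{-\delta N}.$$
*Then $|\langle s,v\rangle|>2^{-\eta N}$ for some matched vector $s$.*

*Proof of Theorem 1.4.* By Lemma 2.2, it suffices to prove (1.1) for our quasirandom pair. We may assume that $N$ is large, since a counterexample remains a counterexample after taking tensor powers. Take $\eta=c_1$, let $\delta$ be given by Theorem 2.6, and put $\varepsilon=\delta/1020$.

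Let $\mathcal C$ be the absolutely convex hull of the matched vectors, dilated by $2^{\eta N}$. For $i\in I_0$, write $u^{(i)}=a^{(i)}+v^{(i)}$, where $a^{(i)}$ is the point of $\mathcal C$ nearest to $u^{(i)}$. Then
$$\operatorname{Re}\langle v^{(i)},w-a^{(i)}\rangle\le0\qquad\text{for all }w\in\mathcal C.$$
Taking $w=0$ shows that $\|a^{(i)}\|^2+\|v^{(i)}\|^2\le1$. Taking $w$ to be a multiple of a matched vector $s$ then shows that
$$|\langle s,v^{(i)}\rangle|\le2^{-\eta N}.\tag{2.3}$$

Expand $Z$ as a sum of $2^m$ terms $Z_K$, where $K\subseteq I_0$ is the set of parties using $a^{(i)}$ rather than $v^{(i)}$. Each term comes from an admissible tuple. If $|K|\ge m/2$, then multilinearity and Lemma 2.5 give
$$|Z_K|\le2^{\eta mN-c_1kN}\le2^{-c_1kN/2}.$$

Now suppose that $|K|<m/2$. We claim that $|Z_K|\le2^{-\varepsilon kN}$. If not, then Lemma 2.4 provides, for each $S$, a set $T(S)$ such that the purities of this tuple satisfy
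$$\prod_{i\in I}\mathcal P_i(S,T(S))\ge2^{-17\varepsilon kN}.$$
So, for each $S$, at most $k/60$ parties in $I$ have $\mathcal P_i(S,T(S))<2^{-\delta N}$.

We have $|I_1|\ge k/2$ and $|I_0\setminus K|\ge k/13$. Hence a random pair $(i,j)\in I_1\times(I_0\setminus K)$ avoids these exceptional parties with probability at least $3/4$. Some fixed pair therefore avoids them for at least half of all $S$. Theorem 2.6, applied to $u^{(i)}$ and $v^{(j)}$, contradicts (2.3).

Summing the $2^m$ terms proves (1.1) for large $N$, with $c_0=\frac12\min(c_1/2,\varepsilon)$. ∎

## 3. The inverse theorem

To prove Theorem 2.6, it suffices to consider a sequence of instances with $N\to\infty$ and $\delta\to0$, and to find matched vectors with $|\langle s,v\rangle|\ge2^{-o(N)}$. We use asymptotic notation along such a sequence.

### 3.1. Finding the permutation

We will need the Friedgut–Kalai–Naor theorem [7] (see also [20, Section 2.5]). It states that if $f:\{\pm1\}^N\to\{\pm1\}$ has Fourier weight $1-\varepsilon$ at level one, then $f$ agrees with some signed coordinate function $\pm z_j$ outside an $O(\varepsilon)$ fraction of the cube.

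**Lemma 3.1.** *Let $u$ be the Choi vector of a contraction, and let $\mathcal F$ contain at least half of the subsets of $Y$. Suppose that $\mathcal P_u(S,T(S))\ge2^{-o(N)}$ uniformly for $S\in\mathcal F$. Then there are a bijection $\pi:Y\to X$ and a set $T_0\subseteq X$ such that*
$$|T(S)\triangle\pi(S)\triangle T_0|=o(N)$$
*for at least $2^{N-o(N)}$ sets $S\in\mathcal F$.*

*Proof.* Identify subsets with points of $\{\pm1\}^N$, so that symmetric difference becomes the coordinatewise product. Let $d$ be Hamming distance, so that $\langle x,x'\rangle=N-2d(x,x')$. Write the hypothesis as $\mathcal P_u(x,Tx)\ge2^{-\delta N}$, with $1/N\le\delta=o(1)$.

*Step 1: distances are often preserved.* Call $x,x'\in\mathcal F$ *consistent* if $|d(x,x')-d(Tx,Tx')|\le3\delta N$. Let $x,x'$ be independent samples from any distribution on $\mathcal F$. The swap operators satisfy $\mathsf W_U\mathsf W_{U'}=\mathsf W_{U\triangle U'}$. So, by Cauchy–Schwarz and Fact 2.3(b),
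$$2^{-2\delta N}\le\big\|\mathbb E\,\mathsf W_{x\cup Tx}(u\otimes u)\big\|^2=\mathbb E\,\mathcal P_u\big(xx',(Tx)(Tx')\big)\le\mathbb E\,2^{-|d(x,x')-d(Tx,Tx')|}.$$
It follows that
$$\mathbb P[x,x'\text{ are consistent}]\ge2^{-3\delta N}.\tag{3.1}$$
Apply this to the uniform distribution on a fibre of $T$. A Hamming ball of radius $o(N)$ has $2^{o(N)}$ points, so every fibre of $T$ has size $2^{o(N)}$.

*Step 2: choosing an anchor.* Fix a small constant $\rho>0$. Independently choose:

- a uniformly random point $a\in\{\pm1\}^N$;
- a set $D$ containing each coordinate independently with probability $\rho$;
- a pair $z,z'$ of uniformly random points, whose coordinate pairs are independent and satisfy $\mathbb Ez_jz_j'=1/2$.

Let $x(z)$ agree with $a$ on $D$ and with $z$ elsewhere. Write $x=x(z)$ and $x'=x(z')$.

The pair $(a,x)$ is $\rho$-correlated. It can therefore be generated as two conditionally independent samples, each $\sqrt\rho$-correlated with a uniformly random point $w$. By (3.1), the probability that $a,x$ lie in $\mathcal F$ and are consistent is at least
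$$2^{-3\delta N}\,\mathbb E_w\big[\mathbb P[x\in\mathcal F\mid w]^2\big]\ge2^{-3\delta N-2}.$$
By Hoeffding's inequality, $\langle a,x\rangle\ge(\rho-\sqrt{12\delta})N$ except with probability $2^{-3\delta N-3}$. For $a\in\mathcal F$, define
$$\mathcal G_a=\big\{b\in\mathcal F:\langle Ta,Tb\rangle\ge(\rho-\sqrt{12\delta}-6\delta)N\big\},$$
and put $\mathcal G_a=\varnothing$ otherwise. We have shown that $\mathbb P[x\in\mathcal G_a]\ge2^{-3\delta N-3}$.

Call $(a,D)$ *rich* if $\mathbb P[x\in\mathcal G_a\mid a,D]\ge2^{-3\delta N-4}$. Then $(a,D)$ is rich with probability at least $2^{-o(N)}$. By concentration of measure on the cube, there is $t=o(N)$ such that, for every rich pair, $d(x(z),\mathcal G_a)\le t$ for all but an $o(1)$ fraction of $z$.

*Step 3: the anchor prevents expansion.* Let $\mathcal B$ be the event that there are $b,b'\in\mathcal G_a$ with
$$d(b,x)\le t,\qquad d(b',x')\le t,\qquad\langle Tb,Tb'\rangle\le(1/2-5\rho)N.$$
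We claim that $\mathbb P[\mathcal B]\le e^{-\Omega(N)}$, where the implicit constant depends on $\rho$.

First fix $x,x'$, and count the points $a$ for which $\mathcal B$ holds. There are $2^{o(N)}$ choices of $b,b'$. For each choice, $\|Tb+Tb'\|^2\le(3-10\rho)N$, and we need $\langle Ta,Tb+Tb'\rangle\ge(2\rho-o(1))N$. By Hoeffding's inequality and the bound on fibres, the fraction of such $a$ in the cube is at most
$$\exp\Big(-\frac{2\rho^2N}{3-10\rho}+o(N)\Big)\le\exp\big(-(\tfrac23+2\rho)\rho^2N+o(N)\big).\tag{3.2}$$

Next we compare the conditional law of $a$, given $x,x'$, with the uniform law. Each equality $x_j=x_j'$ holds with probability $\alpha=(3+\rho)/4$. The conditional density of $a$ relative to the uniform law is
$$\mathcal L=\prod_{j:\,x_j=x_j'}\big(1+(\rho/\alpha)\,a_jx_j\big).$$
Under the joint law of $(a,x,x')$, the variable $\ln\mathcal L$ is a sum of $N$ independent bounded terms, each with mean
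$$\frac{\rho^2}{2\alpha}+O(\rho^4)\le\frac23\rho^2+O(\rho^4).$$
So, for small $\rho$, we have $\ln\mathcal L\le(\frac23+\rho)\rho^2N$ except with probability $e^{-\Omega(N)}$. Together with (3.2), this proves the claim.

We also have $|D|\le2\rho N$ except with probability $e^{-\Omega(N)}$. We can therefore fix a rich pair $(a,D)$ with $|D|\le2\rho N$ and $\mathbb P[\mathcal B\mid a,D]=o(1)$.

*Step 4: reading off the coordinates.* Let $b(z)$ be a point of $\mathcal G_a$ nearest to $x(z)$, and put $f(z)=Tb(z)$. This function is defined on the whole cube, and Steps 2 and 3 give
$$\mathbb E\langle f(z),f(z')\rangle\ge(1/2-6\rho)N.\tag{3.3}$$
With probability $1-o(1)$, the value $f(z)$ determines $z$ up to $2^{2\rho N+o(N)}$ possibilities. Hence
$$H(f(z))\ge(1-3\rho)N.\tag{3.4}$$

Let $w_{i,\ell}$ be the Fourier weight of the coordinate $f_i$ at level $\ell$. We have $H(f_i)\le1-w_{i,0}/2$, so (3.4) gives $\sum_iw_{i,0}\le6\rho N$. Also,
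$$\mathbb E[f_i(z)f_i(z')]=\sum_\ell2^{-\ell}w_{i,\ell}\le\tfrac12+\tfrac34w_{i,0}-\tfrac14(1-w_{i,1}).$$
So (3.3) implies that $\sum_i(1-w_{i,1})=O(\rho N)$. By the Friedgut–Kalai–Naor theorem, there is a map $g$ with coordinates $g_i(z)=\pm z_{j(i)}$ such that $\mathbb E\,d(f(z),g(z))=O(\rho N)$.

Put $\rho'=\rho\log(1/\rho)$. Given $g(z)$, the conditional entropy of $f(z)$ is $O(\rho'N)$. By (3.4), the indices $j(i)$ must therefore take at least $(1-O(\rho'))N$ distinct values. After changing $O(\rho'N)$ of them, we may assume that $i\mapsto j(i)$ is a bijection and that $\mathbb E\,d(f(z),g(z))=O(\rho'N)$. In the language of sets, $g$ now has the form $S\mapsto\pi(S)\triangle T_0$.

For at least a third of all $z$, we have both $d(f(z),g(z))=O(\rho'N)$ and $d(b(z),z)\le3\rho N$. These $z$ yield at least $2^{N-O(\rho'N)}$ distinct points $b=b(z)\in\mathcal F$, each satisfying $d(Tb,g(b))=O(\rho'N)$. Letting $\rho\to0$ sufficiently slowly completes the proof. ∎

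### 3.2. The product test at exponentially small acceptance probability

For $v\in(\mathbb C^4)^{\otimes N}$, let $\Pi$ be the projector that symmetrises the two copies of each factor, and put
$$\operatorname{PT}(v)=\|\Pi(v\otimes v)\|^2=\mathbb E_S\operatorname{tr}[(v_S)^2],$$
where $S$ is a uniformly random set of factors. Let $\|v\|_{\mathrm{pr}}$ be the largest value of $|\langle s,v\rangle|$ over unit product vectors $s$.

The analyses of this test in [3, 10, 23] are independent of dimension, and give no information when $\operatorname{PT}(v)<1/2$. As in Soleimanifar and Wright [23], we argue by induction on the number of factors.

**Lemma 3.2.** *If $\|v\|\le1$ and $\operatorname{PT}(v)\ge2^{-o(N)}$, then $\|v\|_{\mathrm{pr}}\ge2^{-o(N)}$.*

*Proof.* We show that for small $\alpha>0$ there is $\kappa\ge1$, with $\kappa=1+o(\alpha)$ as $\alpha\to0$, such that for all $N$ and $v$,
$$\operatorname{PT}(v)\le\kappa^N\|v\|^{4-4\alpha}\|v\|_{\mathrm{pr}}^{4\alpha}.\tag{3.5}$$
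The lemma follows by letting $N\to\infty$ and then $\alpha\to0$.

The case $N=0$ is trivial. For the induction step, assume that $\|v\|=1$, and let $\lambda_1\ge\dots\ge\lambda_4$ be the eigenvalues of the reduced state on the first factor. For a unit vector $b\in\mathbb C^4$, let $v^b=(\langle b|\otimes\mathbb 1)v$. Note that $\|v^b\|_{\mathrm{pr}}\le\|v\|_{\mathrm{pr}}$.

Suppose first that $\lambda_1\le1-20\alpha$. The symmetric projector on $\mathbb C^4\otimes\mathbb C^4$ equals $10\,\mathbb E(|b\rangle\langle b|)^{\otimes2}$, for Haar-random $b$. Hence
$$\operatorname{PT}(v)=10\,\mathbb E\operatorname{PT}(v^b)\le\kappa^{N-1}\|v\|_{\mathrm{pr}}^{4\alpha}\cdot10\,\mathbb E\|v^b\|^{4-4\alpha}.$$
Since $t^{2-2\alpha}\le t^2+\alpha$ for $t\in[0,1]$, the last factor is at most
$$\tfrac12\Big(1+\sum_j\lambda_j^2\Big)+10\alpha\le\tfrac12(1+\lambda_1)+10\alpha\le1.$$

Now suppose that $\lambda_1>1-20\alpha$. Write the Schmidt decomposition as $v=\sum_je_j\otimes v^j$, with $\|v^j\|^2=\lambda_j$. Omit the symmetrisation of the first factor, and let $S$ be a random set of the remaining factors. By Cauchy–Schwarz and induction,
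$$\operatorname{PT}(v)\le\sum_{j,l}\mathbb E_S\operatorname{tr}\big[v^j_Sv^l_S\big]\le\Big(\sum_j\operatorname{PT}(v^j)^{1/2}\Big)^2\le\kappa^{N-1}\|v\|_{\mathrm{pr}}^{4\alpha}\Big(\sum_j\lambda_j^{1-\alpha}\Big)^2.$$
Each $\lambda_j$ is within $20\alpha$ of 0 or 1, so
$$\lambda_j^{1-\alpha}-\lambda_j\le\alpha\sqrt{\lambda_j}\,\ln(1/\lambda_j)=o(\alpha)$$
uniformly. This proves (3.5), for a suitable $\kappa=1+o(\alpha)$. ∎

*Remark.* It matters that the factors have bounded dimension. The antisymmetric state of $N$ factors of dimension $N$ has acceptance probability $(N+1)2^{-N}$, but its largest product overlap is $(N!)^{-1/2}$. So the lemma has no analogue in which all exponents are measured in units of the logarithm of the local dimension.

*Proof of Theorem 2.6.* Apply Lemma 3.1 to $u$. By Fact 2.3(a), we have $\mathcal P_v(S,\pi(S)\triangle T_0)\ge2^{-o(N)}$ for at least $2^{N-o(N)}$ sets $S$.

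Regard each pair $\{y,\pi(y)\}$ as a single factor $\mathbb C^4$, so that $\Pi=\mathbb E_S\mathsf W_{S\cup\pi(S)}$. This projector commutes with the unitary $\mathsf W_{T_0}$. Averaging over all $S$, we get
$$2^{-o(N)}\le\langle v\otimes v|\,\mathsf W_{T_0}\Pi\,|v\otimes v\rangle\le\operatorname{PT}(v).$$
Lemma 3.2 now provides the required matched vector. ∎

## 4. From overlaps to conversion rates

We first show that the conclusion of Theorem 1.2 holds for every quasirandom pair. Write $\Psi=\psi^{\otimes N}$ and $\Phi=\phi^{\otimes N}$. We may assume that $c_0\le1$. Put $\gamma=c_0/8$ and $c=\gamma^2/4$.

Suppose that a separable operation has input space $\mathcal H$, and that each party outputs $N$ qubits. We normalise its nonzero Kraus operators as
$$E_j=\sqrt{w_j}\,\bigotimes_iB_{j,i},\qquad\|B_{j,i}\|_{\mathrm F}^2=2^N.\tag{4.1}$$
Taking the trace of $\sum_jE_j^\dagger E_j=\mathbb 1$ gives $\sum_jw_j=2^{-kN}\dim\mathcal H$.

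*Proof of Theorem 1.2.* Consider two separable operations on $\mathcal H$, with Kraus operators $E_j$ and $E_l'$, aiming at $\Phi$ and $\Psi$ respectively. Let $V$ be the matrix with rows $\langle\Phi|E_j$, and let $V'$ be the matrix with rows $\langle\Psi|E_l'$. Both are contractions. The sum of the two fidelities is
$$\operatorname{tr}\big[\omega(V^\dagger V+V'^\dagger V')\big]\le\left\|\begin{pmatrix}VV^\dagger&VV'^\dagger\\V'V^\dagger&V'V'^\dagger\end{pmatrix}\right\|\le1+\|VV'^\dagger\|.$$
So it suffices to prove that $\|VV'^\dagger\|\le2^{-ckN}$. This norm is multiplicative under tensor powers of the two operations, so we may assume that $N$ is large.

Let $P_{j,i}$ project onto the left singular vectors of $B_{j,i}$ with singular value greater than $2^{\gamma N}$. Its rank is at most $2^{(1-2\gamma)N}$. Define the projector
$$\Pi_j=\sum_{|L|<\gamma k}\ \bigotimes_{i\in L}P_{j,i}\otimes\bigotimes_{i\notin L}(\mathbb 1-P_{j,i}).$$
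With $\ell=\lceil\gamma k\rceil$, we have $\mathbb 1-\Pi_j\preceq\sum_{|L|=\ell}\bigotimes_{i\in L}P_{j,i}$. So (Q3) gives
$$\|(\mathbb 1-\Pi_j)\Phi\|^2\le2^k\,2^{(1-2\gamma)N\ell}\,(k2^{-\ell})^N\le2^{-\gamma^2kN}.$$

Let $V_0$ be the matrix with rows $\langle\Phi|\Pi_jE_j$. Since $\sum_j\|E_jx\|^2=\|x\|^2$ for every $x$, we have
$$\|V_0\|\le1,\qquad\|V-V_0\|\le2^{-\gamma^2kN/2}=2^{-2ckN}.$$
Define $V_0'$ in the same way from the second operation.

Each $\Pi_jE_j$ is a sum of at most $2^k$ product operators. Each of these has norm at most $\sqrt{w_j}\,2^{3\gamma kN/2}$, since parties in $L$ contribute at most $2^{N/2}$ and the others contribute at most $2^{\gamma N}$. By (1.1), the $(j,l)$ entry of $V_0V_0'^\dagger$ has absolute value at most
$$4^k\sqrt{w_jw_l'}\;2^{(3\gamma-c_0)kN}.$$
Both $\sum_jw_j$ and $\sum_lw_l'$ are at most $2^{ckN}$. Hence
$$\|V_0V_0'^\dagger\|_{\mathrm F}\le4^k\,2^{(c+3\gamma-c_0)kN}\le2^{-2ckN}.$$
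Altogether, $\|VV'^\dagger\|\le3\cdot2^{-2ckN}\le2^{-ckN}$. ∎

For Theorem 1.3 we use the typical subspace theorem [19, Theorem 12.5]. For a fixed state $\sigma$ and fixed $\varepsilon>0$, the state $\sigma^{\otimes n}$ has weight $1-o(1)$ on some subspace of dimension at most $2^{(H(\sigma)+\varepsilon)n}$. It has weight $o(1)$, uniformly, on every subspace of dimension at most $2^{(H(\sigma)-\varepsilon)n}$.

*Proof of Theorem 1.3.* For each of the two inequalities, we show that the states in a quasirandom pair cannot both violate it. By Lemma 2.2, the set of states violating that inequality then has Haar measure at most $\exp(-2^{k/4}/2)$, which suffices.

Suppose first that $R(\xi\to\psi)$ and $R(\xi\to\phi)$ both exceed some $r>h/(1+c)$. Put $N=\lfloor rn\rfloor$, and project each party's share of $\xi^{\otimes n}$ onto a typical subspace. For large $n$, this approximates $\xi^{\otimes n}$ to within $o(1)$ by a state $\omega$ on a space of total dimension at most $2^{(1+c)kN}$. Both $F(\omega\to\Psi)$ and $F(\omega\to\Phi)$ tend to 1, contradicting the conclusion of Theorem 1.2.

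Now suppose that $R(\psi\to\xi)$ and $R(\phi\to\xi)$ both exceed $r=1/((1+c)h)$. Put $\Xi=\xi^{\otimes\lfloor rN\rfloor}$, and take operations converting $\Psi$ to $\Xi$ with fidelity $1-o(1)$ as $N\to\infty$. Normalise their Kraus operators as in (4.1). The input space has dimension $2^{kN}$, so $\sum_jw_j=1$.

The outcomes with $\|E_j\Psi\|^2<w_j/2$ have total probability at most $1/2$. We can therefore choose $j$ such that $\|E_j\Psi\|^2\ge w_j/2$ and $E_j\Psi/\|E_j\Psi\|$ is within $o(1)$ of $\Xi$, up to a phase.

Let $h_i=H(\xi_{\{i\}})$. Let $P_i$ project onto the left singular vectors of $B_{j,i}$ with squared singular value greater than $2^{(1-rh_i+c)N}$. Its rank is at most $2^{(rh_i-c)N}$, so $\|P_i\Xi\|=o(1)$. On the other hand, $rh\ge1-c$ gives
$$\prod_i\|(\mathbb 1-P_i)B_{j,i}\|\le2^{(1-rh+c)kN/2}\le2^{ckN}.$$
Applying $\bigotimes_i(\mathbb 1-P_i)$ to the normalised output, we deduce that
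$$\|\Xi-\lambda A\Psi\|=o(1),$$
where $A$ is a tensor product of local contractions and $|\lambda|\le\sqrt2\cdot2^{ckN}$.

In the same way, $\|\Xi-\lambda'A'\Phi\|=o(1)$ for some $A',\lambda'$ with the same properties. Taking the inner product of these two approximations to $\Xi$, we get
$$|\langle\Phi|A'^\dagger A|\Psi\rangle|\ge(1/2-o(1))\,2^{-2ckN}.$$
Since $2c<c_0$, this contradicts (1.1). ∎

## 5. Random matrix estimates

It remains to prove Lemma 2.2. Estimates of this kind are familiar from work on realignment [2] and quantum expanders [21]. We can afford logarithmic losses, which allows a short proof.

For a random matrix $Q$, write $\|Q\|_{(n)}=(\mathbb E\|Q\|^n)^{1/n}$. We use two standard facts, and write $C$ for absolute constants.

1. A Gaussian series $Q=\sum_ag_aM_a$ of $d_1\times d_2$ matrices satisfies $\mathbb E\|Q\|\le C\sigma\sqrt{\log(d_1+d_2)}$, where $\sigma^2=\max(\|\mathbb EQQ^\dagger\|,\|\mathbb EQ^\dagger Q\|)$; see [24, Theorem 4.1.1].
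2. By Gaussian concentration, if $\|Q\|$ is a $\tau$-Lipschitz function of the underlying Gaussians, then $\|Q\|_{(n)}\le\mathbb E\|Q\|+C\tau\sqrt n$.

We also use that a standard complex Gaussian matrix $G$, with both dimensions at most $n$, satisfies $\|G\|_{(n)}\le C\sqrt n$.

**Lemma 5.1.** *Let $G_a,G_a'$ be finitely many independent standard complex Gaussian matrices of the same shape, with larger dimension $n\ge2$. Let $w=(w_{ab})$ be a complex matrix, and let $Q$ be any of*
$$\sum_{a,b}w_{ab}\,G_a\otimes G_b',\qquad\sum_{a,b}w_{ab}\,G_a\otimes G_b,\qquad\sum_{a,b}w_{ab}\big(G_a\otimes\bar G_b-\mathbb E[G_a\otimes\bar G_b]\big).$$
*Then $\|Q\|\le Cn\sqrt{\log n}\,\|w\|_{\mathrm F}$ with probability at least $1-e^{-n}$.*

*Proof.* By Markov's inequality, it suffices to prove the corresponding bound on $\|Q\|_{(n)}$.

For the first sum, put $M_a=\sum_bw_{ab}G_b'$ and $\tau^2=\sum_a\|M_a\|^2$. Conditionally on the $G_b'$, the matrix $Q=\sum_aG_a\otimes M_a$ is a Gaussian series with $\sigma^2\le n\tau^2$, and its norm is $\tau$-Lipschitz. Its conditional $(n)$-norm is therefore at most $C\tau\sqrt{n\log n}$. Finally,
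$$(\mathbb E\tau^n)^{2/n}\le\sum_a\|M_a\|_{(n)}^2\le Cn\|w\|_{\mathrm F}^2.$$

Each of the other sums has the form $B(G,G)-\mathbb EB(G,G)$, with $B$ real-bilinear. The families $G^\pm=(G\pm G')/\sqrt2$ are independent copies of $G$, and
$$B(G^+,G^+)-B(G^-,G^-)=B(G,G')+B(G',G).$$
Jensen's inequality gives $\|Q\|_{(n)}\le2\|B(G,G')\|_{(n)}$. Since $\bar G'$ has the same law as $G'$, we are reduced to the first case. ∎

*Proof of Lemma 2.2.* Represent each Haar-random state as $g/\|g\|$, where $g$ is a standard complex Gaussian vector. Except with probability $e^{-\Omega(2^k)}$, we have $\|g\|^2\ge2^{k-1}$.

For (Q1), slice $g$ along the $p$ parties outside $I$. This gives $2^p$ Gaussian matrices $G_a$, with rows and columns indexed by the two halves of $I$, and with larger dimension $n=2^{\lceil q/2\rceil}\ge2^{k/3}$. The operator $g_I$ has mean $2^p\mathbb 1$ and realignment $\sum_aG_a\otimes\bar G_a$. By Lemma 5.1, except with probability $e^{-n}$,
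$$\|g_I-2^p\mathbb 1\|_\flat\le C\sqrt k\,2^{(q+p)/2}.$$
Multiplying by $2^q/\|g\|^2\le2^{1-p}$ gives (Q1), with $\alpha=2^k/\|g\|^2$.

For (Q2), slice the Gaussian vectors along $K$. The resulting matrices have larger dimension $n=2^{\lceil(k-|K|)/2\rceil}\ge2^{5k/12}$. Up to a normalising factor of at most $2^{1-k}$, the matrix associated with $\langle w|\phi\otimes\bar\psi\rangle$ is a sum of the first type in Lemma 5.1 if $\phi$ is independent of $\psi$. It is a sum of the second type if $\phi=\bar\psi$.

The unit sphere of $(\mathbb C^4)^{\otimes K}$ has a $1/2$-net of size at most $5^{2\cdot4^{|K|}}\le\exp(4\cdot2^{k/3})$. Take a union bound over this net and over $K$, and pass to all unit vectors at the cost of a factor of 2. Except with probability $\exp(-2^{5k/12}/2)$, we obtain
$$\|\langle w|\phi\otimes\bar\psi\rangle\|_\flat\le C\sqrt k\,2^{-k}\,2^{(k-|K|)/2}$$
for all $K$ and $w$. This gives (Q2).

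For (Q3), we have $\|g_L\|=\|G\|^2$, where $G$ is a $2^{|L|}\times2^{k-|L|}$ Gaussian matrix. This is at most $C2^{k-|L|}$ except with probability $\exp(-2^{k/2})$, and we take a union bound over $L$.

For large $k$, the failure probabilities sum to less than $\exp(-2^{k/4})$. ∎
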